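\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{times}
\usepackage[margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\law}{\mathcal{L}}
\newcommand{\err}{\mathcal{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\fg}{f_{tam,\gamma}}
\newcommand{\hg}{h_{tam,\gamma}}

\title{A Short Convergence Proof for Tamed Kinetic Langevin MCMC --\\ the Strongly Convex Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
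\maketitle

\begin{abstract}
Johnston, Lytras and Sabanis gave non-asymptotic 2-Wasserstein bounds for two tamed kinetic Langevin algorithms, for strongly convex potentials whose gradient may grow polynomially. We give one elementary proof for both algorithms. Each is coupled directly with the stationary diffusion, and the error is controlled by two scalar recursions. No regularization of the potential and no contraction theorem is needed. The proof also improves the order in the stepsize, from $1/5$ to any number below $1/2$ for the first algorithm and to $1$ for the second.
\end{abstract}

\section{Introduction}
Given $u:\R^d\to\R_+$ and $\beta>0$, consider the task of drawing approximate samples from
\[
\mu_\beta(\dd\theta)\propto \exp(-\beta u(\theta))\,\dd\theta .
\]
Kinetic Langevin algorithms do this by discretizing the underdamped Langevin SDE with friction $\gamma>0$,
\begin{equation}\label{eq-sde}
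\dd X_t=P_t\,\dd t,\qquad
\dd P_t=-\gamma P_t\,\dd t-\nabla u(X_t)\,\dd t+\sqrt{2\gamma/\beta}\,\dd B_t ,
\end{equation}
where $B$ is a standard Brownian motion. This SDE preserves the measure
\[
\pi_\beta:=\mu_\beta\otimes\mathcal N(0,\beta^{-1}I_d).
\]

For strongly convex $u$ with Lipschitz gradient, Wasserstein bounds for such algorithms can be found in \cite{Cheng,DRD,SZ,LPW}. When the gradient grows superlinearly, explicit schemes can be unstable, and one remedy is to tame the drift, as is done in \cite{TULA} for the overdamped dynamics. Johnston, Lytras and Sabanis \cite{JLS} brought taming to the kinetic setting with the algorithms tKLMC1 and tKLMC2. Other tamed kinetic schemes have since been studied in \cite{LM,WZ}.

This article gives a short proof of the main theorem of \cite{JLS}, which concerns tKLMC1, and of its companion for tKLMC2. The algorithms and the assumptions are unchanged. Numbered references to \cite{JLS} are to the arXiv version of January 2023.

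\medskip\noindent\textbf{Notation.}
The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. A random vector $Y$ has law $\law(Y)$, and $\|Y\|_k:=(\E|Y|^k)^{1/k}$. The distance $W_2(\mu,\nu)$ is the minimum of $\|Y-Y'\|_2$ over all pairs with $\law(Y)=\mu$ and $\law(Y')=\nu$. Symmetric matrices are ordered as quadratic forms.

\section{Overview of main results}
\subsection{Assumptions and constants}
Let $u\in C^2(\R^d)$ be non-negative and put $h:=\nabla u$. The following are the hypotheses of \cite{JLS}.

\begin{assumption}\label{A1}
For some $m>0$ and all $x,y\in\R^d$,
\[\langle h(x)-h(y),x-y\rangle\ge 2m|x-y|^2 .\]
\end{assumption}
\begin{assumption}\label{A2}
For some $l,L>0$ and all $x,y\in\R^d$,
\[|h(x)-h(y)|\le L(1+|x|+|y|)^l|x-y| .\]
\end{assumption}
\begin{assumption}\label{A3}
The initial state $(\theta_0,V_0)$ has finite moments of all orders.
\end{assumption}

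These assumptions are in force throughout. Fix any $q>0$ and set
\begin{gather*}
\gamma_0:=100(1+m),\qquad \kappa:=(l+1)(q+\tfrac12),\qquad p:=4\kappa>2,\\
D:=1+d/\beta+\|\theta_0\|_p^2+\|V_0\|_p^2,\qquad
w:=W_2(\law(\theta_0,V_0),\pi_\beta).
\end{gather*}
The letter $C$ denotes a constant, at least $1$, that depends only on $m,L,l,q,u(0)$ and $|h(0)|$. It may change from line to line.

\subsection{Statement of main results}
We write $(\theta_n,V_n)$ for the iterates, with stepsize $\lambda$, of either tKLMC1 or tKLMC2. The algorithms are recalled in \eqref{eq-alg1} and \eqref{eq-alg2}. Put
\[
\Delta:=\sqrt{\lambda\gamma}\ \text{ for tKLMC1},\qquad
\Delta:=\lambda\ \text{ for tKLMC2}.
\]

\begin{theorem}\label{thm-main}
For all $\beta>0$, $\gamma\ge\gamma_0$, $0<\lambda\le\gamma^{-1}$ and $n\ge0$, both algorithms satisfy
\[
W_2(\law(\theta_n,V_n),\pi_\beta)\le
CD^{\kappa}\,(\Delta+\gamma^{-q})+\sqrt2\,e^{-2m\lambda n/\gamma}\,w .
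\]
\end{theorem}

\begin{remark}
Let $\lambda$ be small. For tKLMC1, the choice $\gamma=\lambda^{-1/(2q+1)}$ makes the first term $\mathcal O(\lambda^{q/(2q+1)})$. For tKLMC2 and $q\ge1$, the choice $\gamma=\lambda^{-1/q}$ makes it $\mathcal O(\lambda)$. The worst-case order in \cite{JLS} is $1/5$ for both.
\end{remark}

The bounds of \cite{JLS} contain a regularization parameter $\epsilon$, which plays no role in Theorem \ref{thm-main}. They are recovered as follows.

\begin{corollary}[{\cite[Theorems 2.6 and 2.8]{JLS}}]\label{cor-JLS}
Let $\epsilon>0$, and let $K$ be the Lipschitz constant of $\nabla u_\epsilon$, where $u_\epsilon(x):=\inf_y\{u(y)+|x-y|^2/(2\epsilon)\}$.

\smallskip\noindent\textup{(i)}
For $\gamma\ge\max\{\sqrt{(K+m)/\beta},\,K,\,32,\,48(2m+1)^2/m\}$, $\lambda<\gamma^{-1}$ and $n\ge0$, tKLMC1 satisfies
\[
W_2(\law(\theta_n,V_n),\pi_\beta)\le
\dot C\Big(\sqrt\lambda\,\gamma^{3/2}+\gamma^{-q}+\sqrt2\,e^{-\frac{\lambda m}{\beta\gamma}n}w\Big)+\epsilon .
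\]
Here $\dot C=CD^\kappa$ if $\beta\ge\frac12$, and $\dot C=CD^\kappa+(\sqrt2w/\epsilon)^{\frac1{2\beta}-1}$ if $\beta<\frac12$.

\smallskip\noindent\textup{(ii)}
There are $c,\ddot C>0$ such that, for $\gamma\ge\sqrt{2K/\beta}$, $\lambda\le c\gamma^{-5}$ and $n\ge0$, tKLMC2 satisfies
\[
W_2(\law(\theta_n,V_n),\pi_\beta)\le
\ddot C\big(\lambda\gamma^2K+\gamma\epsilon+\gamma^{2-q}\big)+\sqrt2\,e^{-\frac{\lambda m}{\beta\gamma}n}w .
\]
If $\beta\ge\frac12$ and $\epsilon\le1/m$, then $c$ and $\ddot C/D^\kappa$ depend only on $\beta$ and on the parameters of $C$.
\end{corollary}

\begin{remark}\label{rem-const}
Two features of the constants need comment. The lower bounds mentioned here are proved at the end of Appendix \ref{app-conv}.

(a) For $\beta<\frac12$ our $\dot C$ depends on $\epsilon$, as the statement in \cite{JLS} permits. This is unavoidable: for a Gaussian target the extra term in $\dot C$ is necessary, up to a factor depending on $\beta$.

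(b) The table of constants in \cite{JLS} makes $\dot C$ depend on the square root of a moment of order $2(l+2)+2q(2l+2)$, that is, on $(d/\beta)^{\kappa+1/2}$. Our exponent $\kappa$ is smaller for every $q$. The theorem statements in \cite{JLS} summarize the exponent as $(2l+2)2q$, which is at least $\kappa$ whenever $q\ge\frac16$. We do not claim that summary for $q<\frac16$. It cannot hold for all $q>0$, because $\dot C$ must grow at least like $\sqrt d$.
\end{remark}

\subsection{Contributions and comparison with existing literature}
The proof in \cite{JLS} replaces $u$ by its Moreau--Yosida regularization and estimates the resulting change in the target. It then applies the contraction theorem of \cite{DRD} to a sequence of restarted diffusions. Moments are obtained by expanding powers of a Lyapunov function, and each algorithm has its own analysis.

The present proof works with $Z_n=\theta_n+V_n/\gamma$ and $V_n$, and estimates the two \emph{separately}. For both algorithms, $Z_n$ makes a noisy gradient step of size $\lambda/\gamma$, while $V_n$ makes a noisy averaging step. One induction then bounds the $p$-th moments. After coupling with the stationary diffusion, each of the two errors contracts and feeds into the other only through the matrix $\nabla^2u/\gamma$. This matrix is $\mathcal O(\gamma^{-1/2})$ on a large ball where the taming is inactive. By the moment bounds, leaving that ball costs $\mathcal O(\gamma^{-q})$. A second induction finishes the proof.

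The closest argument known to us is that of Lytras and Mertikopoulos \cite{LM}, who also avoid regularizing $u$. They construct a different tamed drift, prove that it is globally Lipschitz and strongly monotone, and deduce that their schemes contract in a modified Euclidean norm. They obtain complexity $\tilde{\mathcal O}(\varepsilon^{-1})$ for accuracy $\varepsilon$, which is better than Theorem \ref{thm-main} gives, but their results do not cover tKLMC1 or tKLMC2. Our proof needs no global Lipschitz or monotonicity property of the tamed drift. Wang and Zhang \cite{WZ} reach order $1/4$ for a stochastic gradient variant, with an analysis that keeps $\epsilon$ and auxiliary processes. Huang and Li \cite{HL} prove contraction of the diffusion itself, in a weighted cost, for a class of superlinear forces.

Several ingredients are borrowed. The variable $x+v/\gamma$ is classical. It appears in the couplings of \cite{EGZ} and in the Lyapunov function of \cite{JLS}. Synchronous comparison with the stationary diffusion is used in \cite{DRD,SZ,LM}. Localizing to a ball and controlling its complement by moments is a standard device, see \cite{HMS}. Lemma \ref{lem-tame} and the Markov-type bound on the taming error come from \cite[Lemmas 5.2--5.4]{JLS}, and the lemmas of Section \ref{sec-prelim} are standard. All of these estimates are proved below.

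\section{Preliminary statements}\label{sec-prelim}
We use the classical fact that the solution of \eqref{eq-sde} started from $\pi_\beta$ is stationary, and recall why it holds here. Let $\mathcal A$ be the generator. The coefficients are locally Lipschitz and $\mathcal A(u+|v|^2/2)\le\gamma d/\beta$, so there is a unique strong solution and it does not explode. Integration by parts gives $\int\mathcal A\varphi\,\dd\pi_\beta=0$ for all $\varphi\in C_c^\infty(\R^{2d})$. For a diffusion operator with continuous coefficients, this identity implies that the martingale problem has a stationary solution with marginal $\pi_\beta$ (Echeverr\'ia's theorem, \cite[Theorem 4.9.17]{EK}). Uniqueness gives the claim.

Strong convexity yields $u(0)\ge u(x)-\langle h(x),x\rangle+m|x|^2$. Since $u\ge0$,
\begin{equation}\label{eq-diss}
\langle h(x),x\rangle\ge m|x|^2-u(0).
\end{equation}

\begin{lemma}\label{lem-gauss}
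Let $k\ge2$ and $\|Y\|_k<\infty$, and let $\xi\sim\mathcal N(0,\sigma^2I_d)$ be independent of $Y$. Then
\[\|Y+\xi\|_k^2\le\|Y\|_k^2+(d+k)\sigma^2 .\]
\end{lemma}
\begin{proof}
Take $B$ independent of $Y$ and put $\varphi(t):=\E|Y+B_t|^k$. By It\^o's formula and Jensen's inequality,
\[
\varphi'(t)=\tfrac k2(d+k-2)\,\E|Y+B_t|^{k-2}\le\tfrac k2(d+k)\,\varphi(t)^{1-2/k}.
\]
Thus $(\varphi^{2/k})'\le d+k$ for $t>0$. Integrate over $(0,\sigma^2)$.
\end{proof}

\begin{lemma}\label{lem-target}
If $\law(X,P)=\pi_\beta$ and $k\ge2$, then
\[m\|X\|_k^2\le u(0)+(d+k)/\beta,\qquad \|P\|_k^2\le(d+k)/\beta .\]
In particular $w\le C\sqrt D$.
\end{lemma}
\begin{proof}
The measure $\mu_\beta$ has sub-Gaussian tails, so we may integrate by parts. With \eqref{eq-diss} this gives
\[
\frac{d+k-2}{\beta}\,\E|X|^{k-2}
=\E\big[|X|^{k-2}\langle X,h(X)\rangle\big]
\ge m\E|X|^k-u(0)\E|X|^{k-2}.
\]
Now use $\E|X|^{k-2}\le\|X\|_k^{k-2}$. The bound for $P$ is Lemma \ref{lem-gauss} with $Y=0$.
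\end{proof}

\section{The tamed gradient}
\begin{definition}[{\cite[Definition 5.1]{JLS}}]
With $f(x):=h(x)-\frac m2x$, set
\[
\fg(x):=\min\Big\{1,\frac{2}{1+\gamma^{-1/2}|f(x)|}\Big\}f(x),\qquad
\hg(x):=\fg(x)+\frac m2x .
\]
\end{definition}
Note that $\hg(x)=h(x)$ whenever $|f(x)|\le\sqrt\gamma$.

\begin{lemma}\label{lem-tame}
For all $\gamma>0$ and $x\in\R^d$, one has $|\fg(x)|\le2\sqrt\gamma$ and $\langle\fg(x),x\rangle\ge-u(0)$.
\end{lemma}
\begin{proof}
The first bound is immediate from the definition. For the second, \eqref{eq-diss} gives $\langle f(x),x\rangle\ge-u(0)$, and the taming factor lies in $(0,1]$.
\end{proof}

For $\gamma\ge\gamma_0$ define
\begin{equation}\label{eq-delta}
\bar m:=\min\{m,1\},\qquad \delta:=\frac{2m}{\sqrt{\gamma_0\gamma}},
\qquad\text{so that}\qquad \frac{2m}{\gamma}\le\delta\le\frac{\bar m}{50}.
\end{equation}
The next lemma handles the taming and the unbounded Hessian together.

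\begin{lemma}\label{lem-linear}
Let $\gamma\ge\gamma_0$. For all $x,y\in\R^d$ there is a symmetric matrix $H$, measurable in $(x,y)$, such that $2mI_d\le H\le\delta\gamma I_d$ and
\[
|\hg(x)-h(y)-H(x-y)|\le C\gamma^{-q}(1+|x|+|y|)^{p/2}.
\]
\end{lemma}
\begin{proof}
Put $\Lambda:=(1+|x|+|y|)^{l+1}$ and $\bar H:=\int_0^1\nabla^2u(y+s(x-y))\,\dd s$. By Assumptions \ref{A1} and \ref{A2},
\[
2mI_d\le\bar H\le C\Lambda I_d,\qquad |f(x)|+|\hg(x)|+|h(y)|+|x-y|\le C\Lambda .
\]
Since $\delta\gamma=2m\sqrt{\gamma/\gamma_0}$, there is a constant $C_0$, of the same kind as $C$, such that $C_0\Lambda\le\sqrt\gamma$ implies both $|f(x)|\le\sqrt\gamma$ and $\bar H\le\delta\gamma I_d$. In that case take $H=\bar H$, and the left-hand side vanishes. Otherwise take $H=2mI_d$. The left-hand side is then at most $C\Lambda\le C\Lambda(C_0\Lambda/\sqrt\gamma)^{2q}$, and $\Lambda^{2q+1}=(1+|x|+|y|)^{p/2}$.
\end{proof}

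\section{Sampling with the tKLMC1 and tKLMC2 algorithms}\label{sec-alg}
In this section $\gamma\ge\gamma_0$ and $\lambda\gamma\le1$. Write $t_n:=n\lambda$ and $g_n:=\hg(\theta_n)$. We realize the Gaussian variables of both algorithms from one Brownian motion $B$, independent of $(\theta_0,V_0)$. The tKLMC1 algorithm is
\begin{equation}\label{eq-alg1}
\begin{aligned}
V_{n+1}&=V_n-\lambda(\gamma V_n+g_n)+\sqrt{2\gamma/\beta}\,(B_{t_{n+1}}-B_{t_n}),\\
\theta_{n+1}&=\theta_n+\lambda V_n .
\end{aligned}
\end{equation}
With $\psi_0(t):=e^{-\gamma t}$ and $\psi_{i+1}(t):=\int_0^t\psi_i(s)\,\dd s$, the tKLMC2 algorithm is
\begin{equation}\label{eq-alg2}
\begin{aligned}
V_{n+1}&=\psi_0(\lambda)V_n-\psi_1(\lambda)g_n
+\sqrt{2\gamma/\beta}\int_{t_n}^{t_{n+1}}\psi_0(t_{n+1}-s)\,\dd B_s,\\
\theta_{n+1}&=\theta_n+\psi_1(\lambda)V_n-\psi_2(\lambda)g_n
+\sqrt{2\gamma/\beta}\int_{t_n}^{t_{n+1}}\psi_1(t_{n+1}-s)\,\dd B_s .
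\end{aligned}
\end{equation}
By the It\^o isometry, the noise has the covariance prescribed in \cite{JLS}.

Put $Z_n:=\theta_n+V_n/\gamma$ and $\tau:=\lambda/\gamma$. Since $\psi_0+\gamma\psi_1=1$ and $\psi_1(t)+\gamma\psi_2(t)=t$, both algorithms take the form
\begin{equation}\label{eq-common}
\begin{aligned}
Z_{n+1}&=Z_n-\tau g_n+\zeta_{n+1},\\
V_{n+1}&=(1-a)V_n-a\gamma^{-1}g_n+\eta_{n+1}.
\end{aligned}
\end{equation}
Here $a=\lambda\gamma$ for tKLMC1 and $a=1-e^{-\lambda\gamma}$ for tKLMC2. Further, $\zeta_{n+1}=\sqrt{2/(\gamma\beta)}\,(B_{t_{n+1}}-B_{t_n})$, and $\eta_{n+1}$ is the noise term in the update of $V$. These are centred isotropic Gaussian vectors, independent of $(\theta_n,V_n)$. Their variances per coordinate are $2\tau/\beta$ and at most $2a/\beta$ respectively, the latter because $\psi_0^2\le\psi_0$. As $a\ge\lambda\gamma/2=\gamma^2\tau/2$, we have
\begin{equation}\label{eq-steps}
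\tau\le\gamma^{-2},\qquad 4m\tau\le a\le1 .
\end{equation}
The three statements below are proved in Appendix \ref{app-alg}.

\subsection{Moment bounds}
\begin{lemma}\label{lem-moments}
For all $n\ge0$, one has $\|\theta_n\|_p+\|V_n\|_p\le C\sqrt D$.
\end{lemma}

\subsection{Convergence of the algorithms}
Couple $(X_0,P_0)\sim\pi_\beta$ optimally with $(\theta_0,V_0)$, independently of $B$. Let $(X_t,P_t)$ solve \eqref{eq-sde} with the same $B$, and put $U_t:=X_t+P_t/\gamma$. This stationary process satisfies the untamed version of \eqref{eq-common} up to small errors.

\begin{lemma}\label{lem-onestep}
There are random vectors $e_n,e_n'$ with $\|e_n\|_2+\|e_n'\|_2\le CD^{(l+1)/2}\Delta$ such that
\[
\begin{aligned}
U_{t_{n+1}}&=U_{t_n}-\tau h(X_{t_n})+\zeta_{n+1}-\tau e_n,\\
P_{t_{n+1}}&=(1-a)P_{t_n}-a\gamma^{-1}h(X_{t_n})+\eta_{n+1}-ae_n' .
\end{aligned}
\]
\end{lemma}

The noise therefore cancels in the differences
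\[
x_n:=\theta_n-X_{t_n},\qquad v_n:=V_n-P_{t_n},\qquad z_n:=Z_n-U_{t_n}=x_n+v_n/\gamma .
\]

\begin{proposition}\label{prop-rec}
With $\err:=CD^\kappa(\Delta+\gamma^{-q})$, one has for all $n\ge0$
\[
\begin{aligned}
\|z_{n+1}\|_2&\le(1-2m\tau)\|z_n\|_2+\tau\big(\delta\|v_n\|_2+\err\big),\\
\|v_{n+1}\|_2&\le(1-a)\|v_n\|_2+a\big(\delta\|z_n\|_2+\delta\|v_n\|_2+\err\big).
\end{aligned}
\]
\end{proposition}

Theorem \ref{thm-main} follows by iterating these two inequalities, which is done in Appendix \ref{app-conv}.

\appendix
\section{Proofs of Section \ref{sec-alg}}\label{app-alg}
\begin{proof}[\textbf{Proof of Lemma \ref{lem-moments}}]
Let $R$ be the smallest number such that
\[
R\ge\|\theta_0\|_p+\|V_0\|_p,\qquad R\ge\frac2{\bar m},\qquad
\frac{\bar mR^2}{4}\ge u(0)+\frac{d+p}{\beta}.
\]
Then $R\le C\sqrt D$. Since $m/\gamma\le\bar m/100$ and $4/\sqrt\gamma\le 2/5\le\bar mR/5$,
\begin{equation}\label{eq-R}
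\gamma^{-1}(mR+4\sqrt\gamma)\le\bar mR/4 .
\end{equation}
We show by induction that $\|Z_n\|_p\le R$ and $\|V_n\|_p\le R$, which gives $\|\theta_n\|_p\le2R$. This holds for $n=0$. Suppose it holds for $n$. Lemma \ref{lem-tame} and \eqref{eq-R} give $\|g_n\|_p/\gamma\le\bar mR/4$. Hence, by \eqref{eq-common} and Lemma \ref{lem-gauss},
\[
\|V_{n+1}\|_p^2\le\Big(1-\frac{3a}4\Big)^2R^2+2a\,\frac{d+p}\beta
\le\Big(1-\frac a2\Big)R^2+\frac a2R^2=R^2 .
\]
For the other coordinate, Lemma \ref{lem-tame} gives
\[
\begin{aligned}
2\langle Z_n,g_n\rangle
&=m\langle Z_n,Z_n-V_n/\gamma\rangle+2\langle\theta_n+V_n/\gamma,\fg(\theta_n)\rangle\\
&\ge m|Z_n|^2-2u(0)-\gamma^{-1}|V_n|\,(m|Z_n|+4\sqrt\gamma).
\end{aligned}
\]
Using $\tau\le\gamma^{-2}$, we obtain
\[
|Z_n-\tau g_n|^2\le(1-m\tau)|Z_n|^2
+\tau\Big(2u(0)+\gamma^{-1}|V_n|\,(m|Z_n|+4\sqrt\gamma)+\gamma^{-2}|g_n|^2\Big).
\]
By the Cauchy--Schwarz inequality and \eqref{eq-R}, each of the last two terms in the bracket has $L^{p/2}$ norm at most $mR^2/4$. Taking $L^{p/2}$ norms and applying Lemma \ref{lem-gauss} yields
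\[
\|Z_{n+1}\|_p^2\le\Big(1-\frac{m\tau}2\Big)R^2+2\tau\Big(u(0)+\frac{d+p}\beta\Big)\le R^2 .\qedhere
\]
\end{proof}

\begin{proof}[\textbf{Proof of Lemma \ref{lem-onestep}}]
All integrals are over $s\in[t_n,t_{n+1}]$. Put $b_s:=h(X_s)-h(X_{t_n})$. Since
\[\dd U_t=-\gamma^{-1}h(X_t)\,\dd t+\sqrt{2/(\gamma\beta)}\,\dd B_t ,\]
the first identity holds with $e_n=\lambda^{-1}\int b_s\,\dd s$. For the second, integrate $\dd P_t$ in the case of tKLMC1 and $\dd(e^{\gamma t}P_t)$ in the case of tKLMC2. This gives, respectively,
\[
e_n'=\frac{e_n}\gamma+\frac1\lambda\int(P_s-P_{t_n})\,\dd s,
\qquad
e_n'=\frac1a\int e^{-\gamma(t_{n+1}-s)}b_s\,\dd s .
\]
In the last expression the weight has total mass $1/\gamma\le1$. It remains to bound the integrands. By stationarity, $\|X_s-X_{t_n}\|_4\le\lambda\|P_0\|_4$. Assumption \ref{A2} and Lemma \ref{lem-target} then give
\[
\begin{aligned}
\|b_s\|_2&\le L\,\big\|(1+|X_s|+|X_{t_n}|)^l\big\|_4\;\lambda\|P_0\|_4\le CD^{(l+1)/2}\lambda,\\
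\|P_s-P_{t_n}\|_2&\le\lambda\gamma\|P_0\|_2+\lambda\|h(X_0)\|_2+\sqrt{2\lambda\gamma d/\beta}
\le CD^{(l+1)/2}\sqrt{\lambda\gamma},
\end{aligned}
\]
where we used $\lambda\le\lambda\gamma\le\sqrt{\lambda\gamma}$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop-rec}}]
By Lemma \ref{lem-linear}, we can write $g_n-h(X_{t_n})=H_nx_n+r_n$ with $2mI_d\le H_n\le\delta\gamma I_d$. Lemmas \ref{lem-target} and \ref{lem-moments} bound the remainder:
\[
\|r_n\|_2\le C\gamma^{-q}\big(1+\|\theta_n\|_p+\|X_0\|_p\big)^{p/2}\le CD^\kappa\gamma^{-q}.
\]
Subtract the identities of Lemma \ref{lem-onestep} from \eqref{eq-common} and substitute $x_n=z_n-v_n/\gamma$:
\[
\begin{aligned}
z_{n+1}&=(I_d-\tau H_n)z_n+\tau\big(\gamma^{-1}H_nv_n+e_n-r_n\big),\\
v_{n+1}&=(1-a)v_n+a\big(-\gamma^{-1}H_n(z_n-v_n/\gamma)+e_n'-r_n/\gamma\big).
\end{aligned}
\]
The matrix $\gamma^{-1}H_n$ has operator norm at most $\delta$. Since $\tau\delta\gamma\le1$, we also have $0\le I_d-\tau H_n\le(1-2m\tau)I_d$. Now take $L^2$ norms.
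\end{proof}

\section{Proofs of convergence results}\label{app-conv}
\begin{proof}[\textbf{Proof of Theorem \ref{thm-main}}]
Recall that $\|x_0\|_2^2+\|v_0\|_2^2=w^2$. Set
\[
A_1:=\|x_0\|_2+\frac w{10},\quad A_2:=\|v_0\|_2+\frac w{10},\quad
F:=\frac{2\err}{\bar m},\quad \rho:=1-(2m-11\delta)\tau .
\]
Each of $A_1,A_2$ is at most $11$ times the other. Hence, by \eqref{eq-delta} and \eqref{eq-steps},
\[
\begin{aligned}
(1-2m\tau)A_1+\tau\delta A_2&\le\rho A_1, &\qquad \delta F+\err&\le2mF,\\
(1-a)A_2+a\delta(A_1+A_2)\le(1-a/2)A_2&\le\rho A_2, & 2\delta F+\err&\le F .
\end{aligned}
\]
Also $\|z_0\|_2\le A_1$ and $\|v_0\|_2\le A_2$. Proposition \ref{prop-rec} and induction now give
\[
\|z_n\|_2\le\rho^nA_1+F,\qquad \|v_n\|_2\le\rho^nA_2+F .
\]
We have $|(x_n,v_n)|\le1.01\,|(z_n,v_n)|$ because $\gamma\ge100$, and $(A_1^2+A_2^2)^{1/2}\le(1+\sqrt2/10)w$. Since $(X_{t_n},P_{t_n})$ has law $\pi_\beta$, it follows that
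\[
W_2(\law(\theta_n,V_n),\pi_\beta)\le1.2\,e^{-(2m-11\delta)t}w+2F,\qquad t:=n\tau=\lambda n/\gamma .
\]
If $11\delta t\le\frac1{10}$, the first term is at most $\sqrt2e^{-2mt}w$, as $1.2\,e^{1/10}<\sqrt2$. Otherwise $mt>\sqrt{\gamma_0\gamma}/220$. Since $11\delta\le m$, the first term is then at most $1.2\,e^{-mt}w\le C\gamma^{-q}\sqrt D$. In both cases the theorem follows.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary \ref{cor-JLS}}]
Write $t=\lambda n/\gamma$. If $\beta\ge\frac12$, then $e^{-2mt}\le e^{-mt/\beta}$.

(i) We have $\gamma\ge48(2m+1)^2/m\ge192(1+m)\ge\gamma_0$ and $\sqrt{\lambda\gamma}\le\sqrt\lambda\,\gamma^{3/2}$. So Theorem \ref{thm-main} gives the claim for $\beta\ge\frac12$. For $\beta<\frac12$, put $k:=1/(2\beta)>1$. Every $y\ge0$ satisfies $y\le\epsilon+\epsilon^{1-k}y^k$, and therefore
\[
\sqrt2e^{-2mt}w\le\epsilon+(\sqrt2w/\epsilon)^{k-1}\sqrt2e^{-mt/\beta}w .
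\]
Inserting this in Theorem \ref{thm-main} proves (i).

(ii) Let $x^*$ be the minimizer of $u$ and put $K_0:=2m/(1+2m\epsilon)$. From $u(x)\ge u(x^*)+m|x-x^*|^2$ we get $u_\epsilon(x)\ge u(x^*)+\frac12K_0|x-x^*|^2$, with equality at $x^*$. Hence $K\ge K_0$, and $K_0\ge2m/3$ when $\epsilon\le1/m$.

Suppose first that $\gamma\ge\gamma_0$, and take $c\le1$. Theorem \ref{thm-main} applies, and $\lambda\le\lambda\gamma^2K/K_0$. This gives the claim for $\beta\ge\frac12$. For $\beta<\frac12$, use in addition $\sqrt2e^{-2mt}w\le(\sqrt2w/\epsilon)\gamma\epsilon$.

Any remaining $\gamma$ lies in the compact interval $J=[\sqrt{2K_0/\beta},\gamma_0]$, on which $\gamma^{2-q}$ is bounded below. By Lemma \ref{lem-target}, it suffices to bound $S_n:=(\theta_n,V_n)$ in $L^2$ by a multiple of $\sqrt D$. In the rest of the proof, constants depend only on $m$ and $J$. By \eqref{eq-alg2} and $|\fg|\le2\sqrt{\gamma_0}$,
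\[
S_{n+1}=\big(I+\lambda G+\mathcal O(\lambda^2)\big)S_n+\mathcal O(\lambda)+N_{n+1},
\qquad G:=\begin{pmatrix}0&1\\-m/2&-\gamma\end{pmatrix}.
\]
Here $2\times2$ matrices act blockwise, and $N_{n+1}$ is centred and independent of $S_n$, with $\E|N_{n+1}|^2=\mathcal O(\lambda d/\beta)$. The eigenvalues of $G$ have negative real parts. So $G^\top\Sigma+\Sigma G=-I$ has a positive definite solution $\Sigma$, which is continuous in $\gamma\in J$. For small $c$, the linear part of the recursion contracts the norm $|S|_\Sigma:=\langle S,\Sigma S\rangle^{1/2}$ by a factor $1-c'\lambda$, with $c'>0$. By convexity of the square,
\[
\E|S_{n+1}|_\Sigma^2\le(1-c'\lambda)\,\E|S_n|_\Sigma^2+\mathcal O\big(\lambda(1+d/\beta)\big).
\]
Iterating gives $\sup_n\E|S_n|^2=\mathcal O(D)$.
\end{proof}

\begin{proof}[\textbf{Proof of the lower bounds in Remark \ref{rem-const}}]
Take $u(x)=m|x|^2$, so that $K\le2m$. Let $\dot C$ be any constant for which the inequality in Corollary \ref{cor-JLS}(i) holds.

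(a) Start from $\pi_\beta$ shifted in position by a vector of length $w>2\epsilon$. Fix $t>0$, take $\lambda=\gamma^{-4}$ and $n=\lfloor t/\tau\rfloor$, and let $\gamma\to\infty$. Lemma \ref{lem-linear} with $y=x$ and Lemma \ref{lem-moments} give $\E g_j=2m\E Z_j+o(1)$, uniformly in $j$. By \eqref{eq-common}, $|\E\theta_n|\to e^{-2mt}w$. Since $W_2$ dominates the distance between the means,
\[e^{-2mt}w\le\sqrt2\,\dot Ce^{-mt/\beta}w+\epsilon .\]
Choosing $t$ with $e^{-2mt}w=2\epsilon$ gives $\dot C\ge2^{-k-1/2}(w/\epsilon)^{k-1}$, where $k=1/(2\beta)$.

(b) Fix $\beta$, $\epsilon$ and an admissible $\gamma$, and take $\lambda\gamma=\frac34$. The noise in the last step alone gives $\E|V_n|^2\ge\frac32d/\beta$ for $n\ge1$. Hence $W_2(\law(\theta_n,V_n),\pi_\beta)\ge(\sqrt{3/2}-1)\sqrt{d/\beta}$. Letting $n\to\infty$ shows that $\dot C$ grows at least like $\sqrt d$.
\end{proof}

\section{Table of constants}
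\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{@{}lll@{}}
\toprule
Constant & Value & Role\\
\midrule
$\gamma_0$ & $100(1+m)$ & smallest friction in Theorem \ref{thm-main}\\
$\kappa$ & $(l+1)(q+\frac12)$ & exponent of $d/\beta$ in the error\\
$p$ & $4\kappa$ & order of the initial moments used\\
$\tau$ & $\lambda/\gamma$ & stepsize of $Z_n$\\
$a$ & $\lambda\gamma$ or $1-e^{-\lambda\gamma}$ & damping of $V_n$ per step\\
$\delta$ & $2m/\sqrt{\gamma_0\gamma}$ & interaction between the two errors\\
\bottomrule
\end{tabular}
\end{center}

\end{document}
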